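# A PHASE TRANSITION AT FOUR MECHANISMS: MINIMAX RATES FOR GAUSSIAN LINEAR MECHANISMS UNDER AN UNKNOWN RULE OF SELECTION ON OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $k$ linear mechanisms produces a noisy outcome. An unknown measurable rule, possibly randomized, looks at the $k$ outcomes and selects one. We observe the covariates and the selected value, but not which mechanism won. We assume independent Gaussian noises of unknown variances, linearly independent slopes, a positive share for every mechanism, and a covariate density bounded below on some ball. Under these assumptions the mechanisms and the rule are identified. Our main result is the minimax rate for estimating the mechanisms, for fixed $k$ and dimension, over a compact parameter set and all rules whose shares exceed a small constant. **The rate is $n^{-1/2}$ for $k\le3$ and $n^{-1/6}$ for every $k\ge4$.** The slowdown occurs although the mechanisms remain well separated. One estimator attains both rates, and it is root-$n$ consistent for every $k$ at each fixed deterministic rule. The upper bounds come from a commutator calculus for differential operators that annihilate the conditional density under every rule. The lower bound comes from the error of the trapezoid formula.

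## 1 INTRODUCTION

Many datasets record the result of a competition without recording how it was decided. We consider $k$ mechanisms, indexed by $J=\{1,\dots,k\}$, and $n$ independent copies of $(x,y)$ generated by

$$Y_j=w_j^\top x+b_j+\sigma_j\varepsilon_j\quad(j\in J),\qquad \mathbb P(S=j\mid x,Y)=\pi_j(Y),\qquad y=Y_S. \tag{1}$$

Here $x\in\mathbb R^d$, and $\varepsilon\sim N(0,I_k)$ is independent of $x$. The *rule* $\pi$ is any Borel map from $\mathbb R^k$ to the probability simplex. It may take the maximum, take the median, pick the outcome nearest a target, or run a lottery whose odds depend on the outcomes. The rule is unknown and the winner $S$ is hidden. The target is $\theta=(w_j,b_j,\sigma_j)_{j\in J}$.

Two routes to this problem are available. The first ignores the rule. The Colosseum of Mechanisms (CoM; Anonymous, 2027) minimizes a sum of pointwise minimum losses, and its Section A.4 proposes recovering signals that have passed through an unknown selection operator. Its StochMaxICA and chaotic ICA models are cases of (1) when their signals are treated as random covariates. But the CoM guarantees concern optimization, and a rule that sees the outcomes also selects the noise. Table 7 of that paper estimates an intercept of 11.172 as 12.854, with standard deviation 0.258. The paper leaves open how accurately the mechanisms can be recovered without knowing the rule.

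The second route assumes the rule, following Roy (1951) and Fair & Jaffee (1972). Cherapanamjeri et al. (2023) treat a family of known rules when the winner is observed. For hidden winners they prove identifiability for the maximum rule under Gaussian covariates. Gaitonde & Mossel (2024) and Kalavasis et al. (2026) improve the sample and time complexity for that rule, the latter reaching root-$n$ accuracy. Zhou (2026) obtains running time polynomial in $k$ and $d$. These works have explicit high-dimensional guarantees, which we do not attempt. Their hidden-winner results rely on knowing that the rule is the maximum.

We take a third route, based on a differential equation that holds under every rule. Suppose the slopes are linearly independent, every mechanism sometimes wins, and the covariate density is bounded below on a ball. Then $\theta$ and $\pi$ are identified (Theorem 2.2). Now fix $k$ and $d$, restrict $\theta$ to a compact set, and bound the shares below by a small constant. Corollary 4.2 gives

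$$\inf_{\hat\theta}\ \sup_{\theta,\pi}\ \mathbb E\operatorname{dist}(\hat\theta,\theta)\ \asymp\ \begin{cases}n^{-1/2},&k=2,3,\\ n^{-1/6},&k\ge4.\end{cases} \tag{2}$$

Thus ignorance of the rule leaves the parametric rate intact up to three mechanisms. The fourth mechanism cubes the sample size needed for a given accuracy, and further mechanisms leave the exponent unchanged. Our estimator is also root-$n$ consistent, for every $k$, at each fixed rule that is deterministic, continuous, or strictly positive.

Slow rates are familiar in finite mixtures, where they arise when components merge (Chen, 1995; Heinrich & Kahn, 2018). We borrow from that literature the device of proving an inverse bound by normalizing a sequence of counterexamples. The cause of (2) is different. The slopes in our hard instance are nearly orthonormal, and the rule hides a change in one slope by altering its decisions only when two outcomes nearly tie.

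## 2 ESTABLISHMENT OF A RULE-FREE EQUATION

Consider first two noiseless mechanisms $m_1(x)$ and $m_2(x)$. Under any rule,

$$(m_1(x)-y)(m_2(x)-y)=0.$$

This is the product constraint of generalized principal component analysis (Vidal et al., 2005). With selected noise the constraint fails, even on average. We repair each factor using Gaussian integration by parts (Stein, 1981).

Let $W$ have rows $w_j^\top$. Put $m(x)=Wx+b$ and $D=\operatorname{diag}(\sigma_j^2)$, and let $\phi_D$ be the $N(0,D)$ density. We take $2\le k\le d$ and assume:

**(A1)** The slopes $w_1,\dots,w_k$ are linearly independent, and every $\sigma_j>0$.

**(A2)** No $\pi_j$ vanishes Lebesgue-almost everywhere.

**(A3)** The law of $x$ is at least $c_0>0$ times Lebesgue measure on an open ball $U$.

For a distribution $\kappa$ in $(z,y)\in\mathbb R^k\times\mathbb R$, define $(\Phi\kappa)(x,y)=(\kappa(\cdot,y)*\phi_D)(m(x))$. The conditional density of $y$ given $x$ is then

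$$p=\sum_{j\in J}p_j,\qquad p_j=\Phi\kappa_j,\qquad \kappa_j=\pi_j(z)\,\delta(y-z_j).$$

We apply $\Phi$ only to finite sums of $z$-derivatives of the $\kappa_j$ with polynomial coefficients. Equations involving derivatives are meant in the sense of distributions.

Let $w_1^*,\dots,w_k^*$ be the basis of $V=\operatorname{span}(w_j)$ dual to the slopes. Set $\Omega=U\times\mathbb R$ and

$$L_j=m_j(x)-y+\sigma_j^2\,w_j^*\cdot\nabla_x,\qquad P=\prod_{j\in J}L_j,\qquad Q_j=\prod_{l\ne j}L_l. \tag{3}$$

**Lemma 2.1.** *Under (A1-2):*

*(a) We have $L_j\Phi=\Phi\,(z_j-y)$ and $(w_j^*\cdot\nabla_x)\Phi=\Phi\,\partial_j$. The $L_j$ commute, $L_jp_j=0$, and $Pp=0$.*

*(b) If $\Phi\kappa=0$ on $\Omega$, then $\kappa=0$. In particular, $Q_j^Mp=Q_j^Mp_j$ is nonzero on $\Omega$ for every $M\ge1$.*

*(c) For every $e\in\mathbb R^d$, $\;Q_jP\,(e\cdot\nabla_x)p=-(w_j\cdot e)\,Q_j^2p$.*

*(d) For each test function $\psi$, the pairing $\langle p_j,\psi\rangle$ is locally Lipschitz in $\theta$, uniformly in $\pi$. It is jointly continuous when rules carry the weak-∗ topology of $L^\infty$.*

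The operator $P$ does not involve the rule. Together with positivity of the density, the equation $Pp=0$ leads to identification.

**Theorem 2.2 (Identification).** *If two models of the form (1) satisfy (A1-3) and give the same law of $(x,y)$, then they have the same number of mechanisms. After relabeling, they have the same $\theta$ and almost everywhere the same $\pi$.*

The theorem needs no tail information, since the covariates may be confined to $U$. All proofs are in the appendices.

## 3 CONVERGENCE ANALYSIS

Fix $B\ge2$ and $\alpha\in(0,1/k]$. Let $\Theta_B$ contain the parameters for which every $|b_j|\le B$, and every $\sigma_j$ and singular value of $W$ lies in $[1/B,B]$. Let $\Pi_\alpha$ contain the rules whose *shares* $\int\pi_j\phi_{I_k}$ are all at least $\alpha$. The set $\Pi_\alpha$ is convex, and it is compact and metrizable in the weak-∗ topology. Write $\operatorname{dist}(\theta,\theta')$ for Euclidean distance minimized over relabelings.

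For a finite signed measure $\mu$ with Fourier transform $\mathcal F\mu$, put

$$\|\mu\|_{(s)}^2=\int|\mathcal F\mu(\omega)|^2(1+|\omega|^2)^{-s}\,d\omega .$$

We compare models through $\nu_{\theta,\pi}=\mathbb 1_U(x)\,p(x,y)\,dx\,dy$, in the norm $\|\cdot\|=\|\cdot\|_{(2d+1)}$. Convergence in this norm implies convergence as distributions.

### 3.1 Directions That the Rule Can Hide

Perturb the means to $m+\rho(\dot Tm+\dot\beta)$ and the variances to $D+\rho\dot D$, where $\dot T$ is a $k\times k$ matrix and $\dot D$ is diagonal. With $e_i$ the coordinate vectors, define

$$E=\dot D-\dot TD-D\dot T^\top,\qquad v_i=Ee_i,\qquad \lambda_i(z)=(\dot Tz+\dot\beta)_i,$$

$$X_i=\lambda_i+v_i\cdot\nabla_z,\qquad q_i=v_i\cdot\nabla\lambda_i. \tag{4}$$

The *ties of $i$* are the hyperplanes $H_{il}=\{z_i=z_l\}$, $l\neq i$.

**Definition 3.1.** A nonzero triple $(\dot T,\dot\beta,\dot D)$ is a *flat direction* at $(\theta,\pi)$ if $E$ has zero diagonal and, for every $i$,

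$$X_i\pi_i=0\quad\text{off the ties of }i. \tag{5}$$

**Lemma 3.2 (Limit equations).** *Let $r\in\{1,3\}$. Suppose two sequences in $\Theta_B\times\Pi_\alpha$ satisfy $\rho_n=\operatorname{dist}(\theta_n,\theta_n')>0$ and*

$$\|\nu_{\theta_n,\pi^{(n)}}-\nu_{\theta_n',\pi'^{(n)}}\|=o(\rho_n^r).$$

*Then some subsequential limit $(\theta,\pi)$ of the first sequence has a flat direction. If $r=3$, this direction satisfies $X_i\pi_i=0$ on all of $\mathbb R^k$, for every $i$.*

When $v_i\ne0$, equation (5) is an ordinary differential equation along the lines $z_0+tv_i$. The ties of $i$ cut almost every such line into at most $k$ *segments*. On each segment,

$$\pi_i(z_0+tv_i)=c\,e^{-\Lambda},\qquad \Lambda=t\lambda_i(z_0)+\tfrac12q_it^2. \tag{6}$$

The constant $c\ge0$ may jump at a tie. The second assertion of the lemma says that such jumps become visible at third order.

### 3.2 From Flat Directions to Stability

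**Lemma 3.3 (Sign).** *Under (A1-2), every flat direction has $q_i<0$ for some $i$. For this $i$, the function $\pi_i$ vanishes on the unbounded segments of almost every line parallel to $v_i$. On a non-null family of these lines, it is positive and strictly log-convex on some bounded segment.*

Call a rule *regular* if it takes finitely many values, or is continuous, or has all $\pi_j>0$ almost everywhere. Deterministic rules are regular. By Lemma 3.3 and (6), regular rules admit no flat direction. For few mechanisms, no rule admits one.

**Lemma 3.4.** *Under (A1-2), there is no flat direction when $k\le3$.*

**Theorem 3.5 (Stability).** *Put $r=1$ if $k\le3$, and $r=3$ if $k\ge4$. There is $C=C(k,d,B,\alpha,U)$ such that, throughout $\Theta_B\times\Pi_\alpha$,*

$$\operatorname{dist}(\theta,\theta')^r\le C\,\|\nu_{\theta,\pi}-\nu_{\theta',\pi'}\|. \tag{7}$$

*If $\pi$ is a fixed regular rule, then (7) holds with $r=1$ for every $k$, with $C$ depending also on $\pi$.*

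### 3.3 The Estimator and Its Convergence

We first reweight the covariates toward Lebesgue measure on $U$, as in kernel mean matching (Huang et al., 2007). We then use minimum distance estimation (Wolfowitz, 1957).

**Algorithm 1** Rule-free minimum distance

1. **Input:** $(x_i,y_i)_{i\le n}$ and $k,B,\alpha,U,c_0$.
2. Choose $a_i\in[0,1/c_0]$, with $a_i=0$ for $x_i\notin U$, minimizing $\|n^{-1}\sum_ia_i\delta_{x_i}-\mathrm{Leb}_U\|_{(d)}$.
3. Set $\hat\nu=n^{-1}\sum_ia_i\delta_{(x_i,y_i)}$.
4. **Return** $(\hat\theta,\hat\pi)\in\Theta_B\times\Pi_\alpha$ minimizing $\|\hat\nu-\nu_{\theta,\pi}\|$ to within $n^{-1/2}$.

**Theorem 3.6 (Upper bound).** *Assume (A3), and let $r$ be as in Theorem 3.5. Uniformly over $\Theta_B\times\Pi_\alpha$,*

$$\mathbb E\operatorname{dist}(\hat\theta,\theta)^{2r}\le C/n,\qquad C=C(k,d,B,\alpha,U,c_0).$$

*For every $k$ and every fixed regular $\pi\in\Pi_\alpha$, the same estimator satisfies $\mathbb E\operatorname{dist}(\hat\theta,\theta)^2\le C_\pi/n$.*

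**Remark 3.7 (Rules with memory).** Suppose the covariate law is known, and each $(x_i,\varepsilon_i)$ is drawn independently of the past. Then the uniform bound also holds when the rule at time $i$ is an arbitrary function of the past, provided the average of the $n$ rules lies in $\Pi_\alpha$ almost surely (Appendix D). This allows change points, latent states and thresholds on lagged responses.

## 4 WORST-CASE CHARACTERIZATION

**Theorem 4.1 (Lower bound).** *For each $k\ge2$ there are $\alpha_k,c_k>0$ such that, for $\alpha\le\alpha_k$, every covariate law and every estimator,*

$$\sup_{\Theta_B\times\Pi_\alpha}\mathbb E\operatorname{dist}(\hat\theta,\theta)\ge c_kn^{-1/2}.$$

*If $k\ge4$, the right side can be replaced by $c_kn^{-1/6}$. The latter bound holds even if $w_1$ is the only unknown part of $\theta$ and the supremum is restricted to deterministic rules.*

In the hard instance, $w_1$ moves by $\rho(w_2-w_3)$. The rule compensates by changing the odds of mechanisms 2 and 3 in bands of width of order $\sqrt\rho$ around their ties with mechanism 1. The compensation is a trapezoid approximation to the change in $p_1$, so the remaining error has order $\rho^3$. The fourth mechanism takes the leftover probability.

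**Corollary 4.2 (Minimax rates).** *Fix $2\le k\le d$, $B\ge2$, $0<\alpha\le\alpha_k$, and a covariate law satisfying (A3). The minimax risk over $\Theta_B\times\Pi_\alpha$ has order $n^{-1/2}$ if $k\le3$, and order $n^{-1/6}$ if $k\ge4$. Algorithm 1 attains it.*

In particular, for $k\ge4$ and $\alpha\le\alpha_k$, the constant $C_\pi$ in Theorem 3.6 cannot be uniform over deterministic rules.

## 5 LIMITS OF THE MODEL

Identification can fail if any one of three features of the model is removed.

**The rule sees the covariates as well.** Take two parameters that differ only in mechanism 1, and let $f,f'$ be its two conditional densities given $x$. Select mechanism 1 with probability $\min(f,f')/(2f)$ in the first model and $\min(f,f')/(2f')$ in the second, evaluated at its outcome. Otherwise choose uniformly among the remaining mechanisms. The observed laws coincide.

**The slopes are dependent.** Take $w_1=w_2=e_1$, $w_3=e_2$, $b=0$ and $D=I$. The second model replaces $Y_1$ by $2Y_1$. Both rules can compute $Z=Y_1+Y_2$. Given $Z$, the densities $f$ of $Y_1$ and $f'$ of $2Y_1$ do not depend on $x$. Select mechanism 1 as in the preceding example, select mechanism 2 with probability $1/4$, and otherwise select mechanism 3. Again the laws coincide.

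**The noises have unknown correlations.** This example is in the spirit of Tsiatis (1975). Take $k=d=3$, $\pi_1=\frac12e^{-z_2^2}$ and $\pi_2=\frac14$. Compare $Y\sim N(x,I)$ with $Y'=(Z_1+Z_2,Z_2,Y_3)$, where, given $x$ and independently of $Y_3$,

$$Z\sim N\left((x_1,x_2),\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}\right).$$

Both models have $p_1=\frac{\sqrt\pi}{2}\phi_{\operatorname{diag}(1,3/2)}(x_1-y,x_2)$. They have the same $p_2$, and hence the same $p_3$. Their first slopes differ.

## 6 DISCUSSION

In model (1), under (A1-3), the mechanisms can be recovered with no assumption on the form of the rule, and (2) gives the statistical cost of doing so. Three limitations remain. The upper-bound constants come from compactness, so their dependence on $k$, $d$ and $\alpha$ is not explicit. The last step of Algorithm 1 is convex in $\pi$ but requires a search over $\theta$, and we make no running-time claim. Finally, Gaussian noise is essential to our proof, because it makes the commutators of the operators (3) scalars.

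## REFERENCES

Anonymous. Colosseum of Mechanisms: A unified framework for unsupervised multi-mechanism learning via quasi-gradient descent. Submitted to ICLR, 2027.

J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 1995.

Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. *STOC*, 2023.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.

R. Fair and D. Jaffee. Methods of estimation for markets in disequilibrium. *Econometrica*, 1972.

J. Gaitonde and E. Mossel. Sample-efficient linear regression with self-selection bias. arXiv:2402.14229, 2024.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

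J. Huang, A. Smola, A. Gretton, K. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. *Advances in Neural Information Processing Systems 19*, 2007.

A. Kalavasis, A. Mehrotra, and F. Zhou. Can SGD select good fishermen? Local convergence under self-selection biases. *COLT*, 2026.

O. Ore. Linear equations in non-commutative fields. *Annals of Mathematics*, 1931.

A. D. Roy. Some thoughts on the distribution of earnings. *Oxford Economic Papers*, 1951.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 1975.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE TPAMI*, 2005.

J. Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 1957.

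F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

## A SUPPLEMENTARY MATERIAL FOR IDENTIFICATION

**Proof of Lemma 2.1.** (a) On functions of $m(x)$, the operator $w_j^*\cdot\nabla_x$ acts as $\partial_{m_j}$. Moreover,

$$(m_j+\sigma_j^2\partial_{m_j})\phi_D(m-z)=z_j\phi_D(m-z).$$

This gives both identities for $\Phi$. Next, $[L_i,L_j]=\sigma_i^2w_i^*\cdot w_j-\sigma_j^2w_j^*\cdot w_i=0$. Since $(z_j-y)\kappa_j=0$, we have $L_jp_j=0$, and hence $Pp=0$.

(b) Pair $\kappa$ with a test function of $y$ to obtain a tempered distribution $u$ in $z$. The function $u*\phi_D$ is real-analytic, and it vanishes on the open set $m(U)$. So it vanishes everywhere, and the Fourier transform gives $u=0$. For the second claim, $Q_j^Mp=\Phi[\prod_{l\ne j}(z_l-z_j)^M\kappa_j]$, and the bracket is nonzero by (A2).

(c) We have $[L_l,e\cdot\nabla_x]=-w_l\cdot e$. Since $Pp=0$, it follows that $P(e\cdot\nabla_x)p=-\sum_l(w_l\cdot e)Q_lp$. Apply $Q_j$, and note that $P$ divides $Q_jQ_l$ for $l\ne j$.

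(d) We have $\langle p_j,\psi\rangle=\int\pi_j\Psi_\theta$, where $\Psi_\theta(z)=\int\psi(x,z_j)\phi_D(z-m(x))\,dx$. The map $\theta\mapsto\Psi_\theta$ is locally Lipschitz into $L^1$. □

**Proof of Theorem 2.2.** Primes denote the second model. For bounded $\psi$, the function $\mathbb E[\psi(y)\mid x]$ is real-analytic in $x$. By (A3), the two conditional laws therefore agree for all $x\in\mathbb R^d$.

*The span.* If $e\perp V'$, then $(e\cdot\nabla_x)p=0$. Lemma 2.1(b,c) gives $e\perp V$. By symmetry $V=V'$. Hence $k=k'$, and $m'=Tm+\beta$ for an invertible matrix $T$. Put $\Sigma=T^{-1}D'T^{-\top}$.

*The noise.* Since the conditional laws agree everywhere, we may give $x$ an artificial law under which $m=m(x)\sim N(0,\tau D)$. Put $c=\tau/(1+\tau)$. In the first model, $\xi=m-cY$ has law $N(0,cD)$ and is independent of $(Y,S)$. Thus

$$m_j-cy=c(Y_j-y)+\xi_j$$

is a sum of independent terms. The first term has an atom at zero, by (A2).

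In the second model, $m-\mathbb E[m\mid Y']$ is independent of $(Y',S')$. It is Gaussian with covariance $\Sigma_\tau=((\tau D)^{-1}+\Sigma^{-1})^{-1}$. So the law of $m_j-cy$ also has a Gaussian convolution factor of variance $(\Sigma_\tau)_{jj}$.

If $(\Sigma_\tau)_{jj}>c\sigma_j^2$, dividing characteristic functions shows that $c(Y_j-y)$ has a nondegenerate Gaussian factor. This contradicts the atom. Letting $\tau\to\infty$ gives $\Sigma_{jj}\le\sigma_j^2$ for every $j$, and so $\operatorname{tr}(D^{-1}\Sigma)\le k$. Exchanging the models gives $\operatorname{tr}(\Sigma^{-1}D)\le k$. The positive eigenvalues $\mu_j$ of $D^{-1/2}\Sigma D^{-1/2}$ therefore satisfy $\sum_j(\mu_j+1/\mu_j)\le2k$. They all equal one, and $\Sigma=D$.

*The mechanisms and the rule.* Given $x$, both $Y$ and $T^{-1}(Y'-\beta)$ now have law $N(m,D)$. Gaussian convolution is injective on bounded functions. Testing against a countable determining family of functions $\psi$, we get

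$$\sum_j\pi_j(z)\,\delta_{z_j}=\sum_j\pi_j'(Tz+\beta)\,\delta_{(Tz+\beta)_j}\quad\text{for almost every }z.$$

By (A2), each $z_j$ equals some coordinate of $Tz+\beta$ on a non-null set, and hence identically. So $T$ is a permutation matrix and $\beta=0$. Then $\Sigma=D$ identifies the variances, and the display identifies the rule. □

## B PROOF OF THE LIMIT EQUATIONS

We prove Lemma 3.2, passing to subsequences freely and suppressing the index $n$.

Both sequences converge by compactness. By Lemma 2.1(d), the limits have the same conditional density on $\Omega$. Theorem 2.2, applied with $x$ uniform on $U$, shows that they agree up to relabeling. Hence $\rho\to0$. Relabel the primed sequence so that $|\theta-\theta'|=\rho$.

For a sequence of distributions on $\Omega$, write $f\approx0$ if $f/\rho^r\to0$. Thus $p-p'\approx0$. Call a sequence of operators *bounded* if it consists of polynomials in $(x,y,\nabla_x)$ of bounded degree with bounded coefficients. Bounded operators preserve the relation $\approx0$.

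**Step 1: aligning the spans.** Let $e\perp V'$ be a unit vector. Then $(e\cdot\nabla_x)p\approx0$, so Lemma 2.1(c) gives $(w_j\cdot e)Q_j^2p\approx0$. By Lemma 2.1(b,d), $Q_j^2p$ has a nonzero limit. Hence each $w_j$ lies within $o(\rho^r)$ of $V'$.

Replace each $w_j$ by its projection onto $V'$. By Lemma 2.1(d) we still have $p-p'\approx0$, and $|\theta-\theta'|/\rho\to1$. Now $m'=Tm+\beta$, and we may assume

$$\rho^{-1}(T-I,\ \beta,\ D'-D)\to(\dot T,\dot\beta,\dot D)\ne0.$$

The primed dual basis is $w_j'^*=\sum_l(T^{-1})_{lj}w_l^*$. Put $\Gamma=D'T^{-\top}-TD$. Lemma 2.1(a) gives $m_l\Phi=\Phi(z_l-\sigma_l^2\partial_l)$, and therefore

$$L_j'\Phi=\Phi\big[(Tz+\beta)_j-y+(\Gamma\nabla_z)_j\big],\qquad [L_j',L_l]=\Gamma_{jl},\qquad \Gamma/\rho\to E. \tag{8}$$

The operators $K_j=(L_j'-L_j)/\rho$ are bounded and converge coefficientwise. Their limits satisfy $K_j\Phi=\Phi X_j$.

**Step 2: removing mechanisms.** Fix $\mathcal J\subseteq J$ and put $R=\prod_{j\notin\mathcal J}L_j$. We use the following instance of Ore's (1931) condition. For every bounded operator $A$ of degree at most $s$ and every $M\ge0$,

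$$R^{M+s}A=\tilde AR^M\quad\text{for some bounded }\tilde A. \tag{9}$$

Indeed, if $A$ has degree one, each $[L_j,A]$ is a scalar. So $[R,A]$ commutes with $R$, and

$$R^{M+1}A=\big(AR+(M+1)[R,A]\big)R^M.$$

Iterating over the factors of a monomial proves (9).

Write $f\approx_{\mathcal J}0$ if $R^Mf\approx0$ for some fixed $M$. By (9), bounded operators preserve this relation. We claim that

$$p_l\approx_{\mathcal J}0\ \ (l\notin\mathcal J),\qquad \Big(\prod_{j\in\mathcal J}L_j\Big)p\approx_{\mathcal J}0,\qquad \Big(\prod_{j\in\mathcal J}L_j'\Big)p\approx_{\mathcal J}0. \tag{10}$$

The first two expressions are annihilated by $R$. Call the third $f$, and write $\prod_{j\notin\mathcal J}L_j'=R-\rho A$, with $A$ bounded of degree at most $k$. Then

$$(R-\rho A)f=P'p=P'(p-p')\approx0.$$

By (9), $R^{M+k+1}f-\rho\tilde AR^Mf\approx0$ for each $M$. Using this four times gives $R^{4(k+1)}f-\rho^4A_0f\approx0$, with $A_0$ bounded. Since $r\le3$ and $f$ converges, $\rho^4A_0f\approx0$. This proves (10).

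**Step 3: one mechanism.** Take $\mathcal J=\{i\}$, so that $R=Q_i$. By (10), $L_i'p_i\approx_{\mathcal J}0$. Apply $L_i$, and use $L_iL_i'p_i=-\Gamma_{ii}p_i$. This gives $\Gamma_{ii}Q_i^Mp_i\approx0$. Since $Q_i^Mp_i$ has a nonzero limit,

$$\Gamma_{ii}=o(\rho^r),\qquad E_{ii}=0. \tag{11}$$

Also $L_i'p_i=\rho K_ip_i$, so $Q_i^MK_ip_i\to0$ for some $M$. Pass to the limit and apply Lemma 2.1(b). As $E_{ii}=0$, the operator $X_i$ contains no $\partial_i$ and does not differentiate $\delta(y-z_i)$. We obtain

$$\prod_{l\ne i}(z_l-z_i)^M\,X_i\pi_i=0.$$

This is (5), so the direction is flat.

**Step 4: two mechanisms.** Let $r=3$. Take $l\ne i$ with $E_{il}\ne0$, and put $\mathcal J=\{i,l\}$. By (10),

$$[L_l'L_i',\,L_lL_i]\,p\approx_{\mathcal J}0.$$

By (8), this commutator equals

$$L_l'(\Gamma_{il}L_i+\Gamma_{ii}L_l)+(\Gamma_{ll}L_i+\Gamma_{li}L_l)L_i'.$$

The terms containing $\Gamma_{ii}$ and $\Gamma_{ll}$ are negligible by (11). In the other two, substitute $L_l'L_i=L_iL_l'+\Gamma_{li}$ and $L_lL_i'=L_i'L_l-\Gamma_{il}$. The scalar terms cancel, leaving

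$$(\Gamma_{il}L_iL_l'+\Gamma_{li}L_i'L_l)\,p\approx_{\mathcal J}0.$$

Apply $L_i'$. The first term becomes negligible, because $L_i'L_iL_l'p=L_iL_i'L_l'p+\Gamma_{ii}L_l'p\approx_{\mathcal J}0$. Therefore

$$\Gamma_{li}\,(L_i')^2L_l\,p\approx_{\mathcal J}0.$$

By (10) and $L_lp_l=0$, we may replace $L_lp$ by $u=L_lp_i$. Since $L_iu=0$,

$$(L_i')^2u=L_iL_i'u+\rho K_iL_i'u=-\Gamma_{ii}u+\rho^2K_i^2u.$$

Hence $\Gamma_{li}\rho^2R^MK_i^2u=o(\rho^3)$ for some $M$. As $\Gamma_{li}/\rho\to E_{il}\ne0$, we conclude that $R^MK_i^2L_lp_i\to0$. Lemma 2.1(b) now gives

$$X_i^2\big[(z_l-z_i)\pi_i\big]=0\quad\text{off }\bigcup_{j\ne i,l}H_{ij}. \tag{12}$$

**Step 5: no jumps.** If $v_i=0$, equation (5) involves no derivative and already holds on $\mathbb R^k$. Otherwise use coordinates $z=z_0+tv_i$ with $z_0\perp v_i$. In these coordinates $X_i=e^{-\Lambda}\partial_te^{\Lambda}$.

Almost every line misses the ties $H_{il}$ with $E_{il}=0$, and crosses the others at distinct times $t_l$. By (5), $e^\Lambda\pi_i$ is constant between crossings. By (12), $(t-t_l)e^\Lambda\pi_i$ is affine in $t$ near $t_l$. So the constants on the two sides of $t_l$ agree, and $X_i\pi_i=0$ on $\mathbb R^k$. □

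## C CHARACTERIZING FLAT DIRECTIONS

**Proof of Lemma 3.3.** For $i\ne l$, definition (4) reads

$$E_{il}=-\sigma_l^2\,\partial_l\lambda_i-\sigma_i^2\,\partial_i\lambda_l. \tag{13}$$

Since $E$ is symmetric with zero diagonal,

$$\sum_i\frac{q_i}{\sigma_i^2}=\sum_{i\ne l}\frac{E_{il}\,\sigma_l^2\,\partial_l\lambda_i}{\sigma_i^2\sigma_l^2}=-\frac12\sum_{i\ne l}\frac{E_{il}^2}{\sigma_i^2\sigma_l^2}.$$

If all $q_i\ge0$, then $E=0$, and (5) becomes $\lambda_i\pi_i=0$. By (A2), each affine function $\lambda_i$ vanishes identically. So $\dot T$ and $\dot\beta$ vanish, and then so does $\dot D$. This is a contradiction.

When $q_i<0$, boundedness forces $c=0$ in (6) on every unbounded segment. The last assertion follows from (A2). □

**Proof of Lemma 3.4.** For $k=2$ every segment is unbounded, so Lemma 3.3 suffices. Let $k=3$, and suppose a flat direction has $q_1<0$. We have

$$v_1=(0,E_{12},E_{13}),\qquad v_2=(E_{12},0,E_{23}),\qquad v_3=(E_{13},E_{23},0).$$

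Each commutator $[X_i,X_j]=v_i\cdot\nabla\lambda_j-v_j\cdot\nabla\lambda_i$ is a constant. The two ties of $i$ divide $\mathbb R^3$ into four open *$i$-wedges*. All three ties divide it into six open *chambers*. These convex cones are invariant under translation by $\mathbf 1=(1,1,1)$.

Bounded segments must exist, so $E_{12}E_{13}\ne0$. The function $\pi_1$ vanishes on the two 1-wedges containing $\pm v_1$, which we call *empty*. Fix a 1-wedge $\mathcal W$ on which $\pi_1\not\equiv0$. Both faces of $\mathcal W$ border empty wedges, and every $v_1$-segment in $\mathcal W$ joins its two open faces.

**Step 1: we may assume $\lambda_2=0$.** In a chamber inside an empty wedge, $\pi_2+\pi_3=1$. There $X_2\pi_2=0$ and $X_3\pi_2=\lambda_3$, so

$$[X_2,X_3]\,\pi_2=\lambda_2\lambda_3+v_2\cdot\nabla\lambda_3.$$

A polynomial bounded on an open cone is constant, so $\lambda_2\lambda_3$ is constant. If it were nonzero, both factors would be constant, and the display would read $0=\lambda_2\lambda_3$. Thus one factor vanishes identically, and by symmetry we take $\lambda_2=0$. By (13),

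$$X_2=v_2\cdot\nabla,\qquad \partial_2\lambda_3=-E_{23}/\sigma_2^2. \tag{14}$$

**Step 2: $E_{13}=E_{23}$.** Suppose not, so that $v_3$ is transversal to $H_{12}$. Work near a point of the open face of $\mathcal W$ in $H_{12}$. There $u=X_2\pi_3$ solves $X_3^2u=0$, because $X_3\pi_3=0$ and the commutator is constant. Off $H_{12}$ we have $u=-X_2\pi_1$, which vanishes on the empty side. Uniqueness for linear ordinary differential equations along $v_3$ gives $u=0$ near the face.

So $X_2\pi_1=0$ in $\mathcal W$ near that face. Also $X_1^2(X_2\pi_1)=0$ on $\mathcal W$. Uniqueness along the $v_1$-segments then gives $X_2\pi_1=0$ on all of $\mathcal W$.

Both $X_1$ and $X_2$ now annihilate $\pi_1\not\equiv0$ on $\mathcal W$. Their commutator must vanish, so $v_2\cdot\nabla\lambda_1=0$. On almost every planar section of $\mathcal W$ parallel to $v_1$ and $v_2$, we get

$$\pi_1=c\,\exp\big(\lambda_1^2/(2|q_1|)\big).$$

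A nonempty section is a planar sector if $\mathbf 1\notin\operatorname{span}(v_1,v_2)$, and it contains a line parallel to $\mathbf 1$ otherwise. In either case it contains a ray not parallel to $v_2$. Along this ray $\lambda_1$ is unbounded, so $c=0$. This contradicts the choice of $\mathcal W$.

Multiplying the direction by a nonzero constant preserves flatness and the sign of $q_1$. We may therefore assume, for some $\gamma\ne0$, that

$$v_1=(0,\gamma,1),\qquad v_2=(\gamma,0,1),\qquad v_3=(1,1,0).$$

**Step 3: translating to infinity.** Let $\mathcal C\subseteq\mathcal W$ be the chamber adjacent to $H_{12}$. Every $v_1$-segment in $\mathcal W$ passes through $\mathcal C$, so $\pi_1\not\equiv0$ on $\mathcal C$.

If $\gamma>0$, the median coordinate on $\mathcal C$ is $z_1$, and the second coordinate is extreme both on $\mathcal C$ and in $v_2$. If $\gamma<0$, the second coordinate is the median both on $\mathcal C$ and in $v_2$. In either case, the 2-wedge containing $\mathcal C$ contains a vector $v\in\{v_2,-v_2\}$.

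Every line parallel to $v$ meets this 2-wedge in a half-line, on which $\pi_2$ is constant. So on this wedge $1-\pi_2$ agrees with a $v$-invariant function $g:\mathbb R^3\to[0,1]$. On $\mathcal C$ we have $g=\pi_1+\pi_3\ge\pi_1$, and hence $g\not\equiv0$.

Let $\pi_i^\infty$ be weak-∗ limits of $\pi_i(\cdot+tv)$ along a common sequence $t\to\infty$. Then $\pi_1^\infty+\pi_3^\infty=g$. Under these translations every tie recedes to infinity, except $H_{13}$ when $\gamma=1$. Put $O=\mathbb R^3$ if $\gamma\ne1$, and $O=\mathbb R^3\setminus H_{13}$ if $\gamma=1$. Near any compact subset of $O$, for large $t$,

$$(X_i+t\,v\cdot\nabla\lambda_i)\,\pi_i(\cdot+tv)=0.$$

If $v\cdot\nabla\lambda_i\ne0$, dividing by $t$ gives $\pi_i^\infty=0$. Otherwise $X_i\pi_i^\infty=0$ on $O$. All $v_1$-segments of $O$ are unbounded, so $\pi_1^\infty=0$ in both cases. Thus $\pi_3^\infty=g\not\equiv0$, which forces

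$$v_2\cdot\nabla\lambda_3=0,\qquad X_3g=0\ \text{ on }O. \tag{15}$$

**Step 4: the contradiction.** On $\mathcal C$ we now have $X_3\pi_1=X_3(g-\pi_3)=0$, as well as $X_1\pi_1=0$. Hence $[X_1,X_3]=0$. Put $h=v_1\cdot\nabla\lambda_3=v_3\cdot\nabla\lambda_1$.

Since $\gamma\ne0$, we have $\mathbf 1\notin\operatorname{span}(v_1,v_3)$. The sections of $\mathcal C$ parallel to $v_1$ and $v_3$ are therefore planar sectors. On a non-null family of them, $\pi_1$ is positive and

$$\log\pi_1(z_0+sv_1+tv_3)=-\tfrac12\big(q_1s^2+2hst+q_3t^2\big)+\text{an affine function of }(s,t). \tag{16}$$

Suppose $\gamma\ne1$. Then $g$ is a bounded nonzero solution of $X_3g=0$ on all of $\mathbb R^3$, and $\lambda_3$ is nonconstant by (14). Solving along lines as in (6) shows that $q_3>0$ and $g\le\exp(-\lambda_3^2/(2q_3))$. Thus $\log\pi_1+\lambda_3^2/(2q_3)\le0$ on $\mathcal C$. By (16), the quadratic part of the left side is $\frac12(h^2/q_3-q_1)s^2$. Its coefficient is positive, so the left side is unbounded above on a sector. This is a contradiction.

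Suppose $\gamma=1$. Then $\mathcal C=\pm\{z_2>z_1>z_3\}$. Up to sign, its sections contain rays in the directions $v_3$ and $v_1+v_3=(1,2,1)$. Since $\pi_1\le1$, formula (16) requires $q_3\ge0$ and $q_1+2h+q_3\ge0$. But $v_1+v_3=v_2+2e_2$, so (14) and (15) give $h+q_3=-2/\sigma_2^2$. Hence

$$q_1+2h+q_3=q_1+2(h+q_3)-q_3<0,$$

again a contradiction. □

## D SUPPLEMENTARY MATERIAL FOR CONVERGENCE ANALYSIS

**Proof of Theorem 3.5.** If (7) fails for every $C$, there are sequences as in Lemma 3.2.

For $r=3$, the resulting flat direction satisfies (6) with one constant on each entire line. Taking $i$ with $q_i<0$ forces $\pi_i=0$ almost everywhere. This contradicts $\pi\in\Pi_\alpha$.

For $r=1$ and $k\le3$, the flat direction contradicts Lemma 3.4. For a fixed regular rule, the first sequence has that rule as its limit, and the flat direction contradicts Lemma 3.3. □

**Proof of Theorem 3.6.** Let $a(\cdot)$ be the density of $\mathrm{Leb}_U$ with respect to the law of $x$. By (A3) we may take $a\le1/c_0$, with $a=0$ off $U$. So the weights $a(x_i)$ are feasible, and they give an unbiased average of bounded independent Hilbert-valued variables. The optimal weights do at least as well. Thus $\mu=n^{-1}\sum_ia_i\delta_{x_i}-\mathrm{Leb}_U$ satisfies $\mathbb E\|\mu\|_{(d)}^2\le C/n$.

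Let $\bar\nu=\mathbb E[\hat\nu\mid x_1,\dots,x_n]$. Conditional independence gives $\mathbb E\|\hat\nu-\bar\nu\|^2\le C/n$. Also,

$$\mathcal F(\bar\nu-\nu_{\theta,\pi})(\xi,t)=\int e^{\mathrm i\xi\cdot x}\,\mathbb E[e^{\mathrm ity}\mid x]\,d\mu(x).$$

The conditional expectation is a Gaussian convolution of a function bounded by one, evaluated at $m(x)$. Its $x$-derivatives of order at most $d$ are therefore bounded uniformly in $t$, $\theta$ and $\pi$. Multiply the integrand by a smooth compactly supported cutoff equal to one on $U$. The product has Sobolev $H^d$ norm at most $C(1+|\xi|)^d$. By duality, the display is at most $C(1+|\xi|)^d\|\mu\|_{(d)}$ in modulus. Integration gives $\|\bar\nu-\nu_{\theta,\pi}\|\le C\|\mu\|_{(d)}$.

Hence $\mathbb E\|\hat\nu-\nu_{\theta,\pi}\|^2\le C/n$. Step 4 of the algorithm ensures

$$\|\nu_{\hat\theta,\hat\pi}-\nu_{\theta,\pi}\|\le2\|\hat\nu-\nu_{\theta,\pi}\|+n^{-1/2},$$

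and Theorem 3.5 completes the proof. □

For Remark 3.7, use the weights $a(x_i)$ and let $\bar\pi$ be the average rule. Since $\nu_{\theta,\pi}$ is linear in $\pi$, the difference $\hat\nu-\nu_{\theta,\bar\pi}$ is an average of bounded Hilbert-valued martingale differences. Its expected squared norm is at most $C/n$, and the last paragraph applies with $\bar\pi$ in place of $\pi$.

## E CONSTRUCTION OF THE HARD INSTANCE

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If two models have Kullback–Leibler or $\chi^2$ divergence at most $1/n$ per observation, then every estimator has, under one of them, expected error at least a universal constant times their parameter distance.

**Proof of Theorem 4.1.** For the $n^{-1/2}$ bound, take the uniform rule and $D=I$, and shift $b_1$ from $0$ to $n^{-1/2}$. The Kullback–Leibler divergence is at most $1/(2n)$, even if all of $Y$ is observed. Now let $k\ge4$, and let $\phi$ be the standard normal density.

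**Parameters.** Let $\theta^-$ have $w_j=e_j$, $b=0$ and $D=I$. Let $\theta^+$ differ only in $w_1=e_1+\rho(e_2-e_3)$, where $0<\rho\le1/4$. Both lie in $\Theta_B$, at distance $\sqrt2\rho$.

**Rules.** Fix a smooth compactly supported $\psi$ with integral one and vanishing moments of orders 1, 2 and 3. Put $\chi(\xi)=\psi'(\xi/\sqrt\rho)$. Integration by parts and Taylor's theorem give, uniformly in $u$,

$$(\chi*\phi)(u)=\rho\int\psi(\xi)\,\phi'(u-\sqrt\rho\,\xi)\,d\xi=\rho\,\phi'(u)+O(\rho^3). \tag{17}$$

Let $g(\xi)=e^{\xi^2/2}\mathbb 1\{0\le\xi\le1\}$, and define

$$\begin{aligned}\pi_1^\pm(z)&=2\eta\,g(z_2-z_1)\,g(z_3-z_1)\,\mathbb 1\{z_2+z_3-2z_1\le1\},\\ \pi_2^\pm(z)&=1/k\pm\eta\,\chi(z_1-z_2)\,g(z_3-z_2),\\ \pi_3^\pm(z)&=1/k\mp\eta\,\chi(z_1-z_3)\,g(z_2-z_3).\end{aligned}$$

Divide the remaining probability equally among mechanisms $4,\dots,k$. The functions $g$ and $\chi$ are bounded independently of $\rho$. So a small $\eta=\eta(k)>0$ makes these valid rules, with $\pi_j^\pm\ge1/(2k)$ for $j\ge2$. The share of mechanism 1 is positive and independent of $\rho$. Let $\alpha_k$ be half the smaller of that share and $1/(2k)$.

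**Densities.** Put $u_-=x_1-y$, $s=x_2-y$, $t=x_3-y$ and $u_+=u_-+\rho(s-t)$. Define

$$f(s)=\int_0^1e^{s\xi}\,d\xi,\qquad F(s,t)=\iint_{\xi,\zeta\ge0,\ \xi+\zeta\le1}e^{s\xi+t\zeta}\,d\xi\,d\zeta.$$

Integrating along the lines $\xi+\zeta=\text{const}$ gives

$$(s-t)F(s,t)=f(s)-f(t). \tag{18}$$

Since $e^{\xi^2/2}\phi(\xi-s)=\phi(s)e^{s\xi}$, we have

$$\begin{aligned}p_1^\pm&=2\eta\,\phi(u_\pm)\,\phi(s)\phi(t)\,F(s,t),\\ p_2^\pm&=\phi(s)/k\pm\eta\,(\chi*\phi)(u_\pm)\,\phi(s)\phi(t)\,f(t),\\ p_3^\pm&=\phi(t)/k\mp\eta\,(\chi*\phi)(u_\pm)\,\phi(s)\phi(t)\,f(s).\end{aligned}$$

By (18), the difference $\Delta=\sum_{j\le3}(p_j^+-p_j^-)$ equals

$$\eta\,\phi(s)\phi(t)F(s,t)\Big\{2\big[\phi(u_+)-\phi(u_-)\big]-(s-t)\big[(\chi*\phi)(u_+)+(\chi*\phi)(u_-)\big]\Big\}.$$

The trapezoid formula for $\int_{u_-}^{u_+}\phi'$ gives

$$2\big[\phi(u_+)-\phi(u_-)\big]-\rho(s-t)\big[\phi'(u_+)+\phi'(u_-)\big]=O(\rho^3|s-t|^3).$$

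Combine this with (17) and $F\le e^{|s|+|t|}$. The result is

$$|\Delta|\le C\rho^3\phi(s)\,e^{2|s|}.$$

For $j\ge4$, the function $\pi_j^\pm$ depends only on $z_1,z_2,z_3$. Therefore

$$|p_j^+-p_j^-|=\frac{\phi(x_j-y)}{k-3}\,\Big|\int\Delta\,dy\Big|\le C\rho^3\phi(x_j-y).$$

Finally, $p^-\ge(2k)^{-1}\sum_{j\ge2}\phi(x_j-y)$. Thus, uniformly in $x$,

$$\int\frac{(p^+-p^-)^2}{p^-}\,dy\le C_k\,\rho^6.$$

Take $\rho$ to be a small multiple of $n^{-1/6}$ and apply the two-point bound.

**Deterministic rules.** We remove the randomization, in the spirit of Dvoretzky et al. (1951). Divide $[0,1)$ into consecutive intervals of lengths $\pi_1^\pm(z),\dots,\pi_k^\pm(z)$. Select $j$ when the fractional part of $N\sum_lz_l$ falls in the $j$-th interval.

Fix $z_j$. As $N\to\infty$, the indicator of selecting $j$ converges weak-∗ in the other coordinates to $\pi_j^\pm$. For constant interval endpoints this is the averaging of a periodic function, and the general case follows by approximating the endpoints with simple functions.

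Hence the shares converge, and they eventually exceed $\alpha_k$. The conditional densities converge pointwise, so by Scheffé's lemma the laws of $n$ observations converge in total variation. For each $n$, taking $N$ large transfers the two-point bound to deterministic rules. □
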